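# Optimal Stochastic Gradient Complexity Without the Convex Components Assumption

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic gradient descent (SGD) minimizes a strongly convex expectation of smooth components without any uniform bound on their gradients. When the components are not convex, the known guarantees depend on the square of the condition number $\kappa$. We determine when this loss is necessary. For every modulus of continuity of the component Hessians, we find the dimension-free complexity of the problem over all gradient algorithms, up to universal constants. An optimal method takes one *ascent* step on the current sample before each descent step. It replaces $\kappa^2$ by $\kappa$ for indefinite quadratic components. For Lipschitz Hessians it does the same, apart from an additive cost that stays bounded as the target error goes to zero. Our lower bounds show that $\kappa^2$ is unavoidable if the Hessians have no regularity, or if each sample is evaluated only once. We also analyze a Hogwild! version with inconsistent reads.

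## 1. Introduction

Consider the problem
$$\min_{w\in\mathbb R^d}\ \{F(w)=\mathbb E[f(w;\xi)]\},\tag{1}$$
where we can draw i.i.d. samples $\xi$ and evaluate gradients of the *components* $f(\cdot;\xi)$, with $\mathbb E\nabla f(w;\xi)=\nabla F(w)$. Nguyen et al. (2018) observed that uniformly bounded stochastic gradients are incompatible with strong convexity. They analyzed SGD and Hogwild! under the following conditions instead.

**Assumption 1 ($\mu$-strongly convex).** The function $F-\frac\mu2\|\cdot\|^2$ is convex, where $\mu>0$.

**Assumption 2 ($L$-smooth).** For every $\xi$, the map $\nabla f(\cdot;\xi)$ is $L$-Lipschitz.

Throughout, $w_*$ is the minimizer, $w_0$ is the starting point, and
$$\kappa=L/\mu,\qquad \mathbb E\|\nabla f(w_*;\xi)\|^2\le\sigma^2,\qquad \|w_0-w_*\|\le R .$$

Their analysis permits step sizes up to $1/(2L)$ when the components are convex, and up to $1/(2L\kappa)$ otherwise. With tuned step sizes, the corresponding costs of reaching $\|w-w_*\|^2\le\epsilon$ are
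$$O\Big(\kappa\ln\frac{R^2}{\epsilon}+\frac{\sigma^2}{\mu^2\epsilon}\Big)\qquad\text{and}\qquad O\Big(\kappa^2\ln\frac{R^2}{\epsilon}+\frac{\sigma^2}{\mu^2\epsilon}\Big).\tag{2}$$

For SGD the gap is real. Let $f(w;\xi)=\frac L2\xi w^2$, where $\xi=\pm1$ has mean $1/\kappa$. One step of size $\eta$ multiplies $\mathbb E w^2$ by $1-2\mu\eta+L^2\eta^2$, which is at least $1-\kappa^{-2}$. We ask whether every algorithm must pay the extra factor $\kappa$.

The quadratic dependence appears in Moulines and Bach (2011). Needell et al. (2014) removed it for convex components by using co-coercivity. Lower bounds for convex components are given by Nguyen et al. (2019) and Woodworth and Srebro (2021).

Without component convexity, the quadratic dependence has survived both variance reduction and acceleration. The methods of Li et al. (2022) and Jiang and Pananjady (2026) have a sample requirement containing $\zeta^2/\mu^2$. Here $\zeta$ is a mean-square Lipschitz constant of the gradient noise, and it can be of order $L$. For sums of $n$ non-convex components, Shalev-Shwartz (2016) and Allen-Zhu (2018) obtain $\tilde O(n+n^{3/4}\sqrt\kappa)$, but these methods need full passes over the data. Peng et al. (2026) prove finite-sum lower bounds under Assumption 2 for non-convex and Polyak–Łojasiewicz objectives.

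For problem (1), the answer depends on how quickly the curvature of a component can change.

**Assumption 3 (Hessian modulus $\omega$).** There is a nondecreasing concave function $\omega:[0,\infty)\to[0,2L]$ such that, for every $\xi$,
$$\|\nabla^2f(w;\xi)-\nabla^2f(w';\xi)\|\le\omega(\|w-w'\|)$$
wherever both Hessians exist.

The Hessians exist almost everywhere by Assumption 2. The choice $\omega\equiv2L$ imposes no further restriction, so it recovers the setting of Nguyen et al. (2018).

### 1.1 Contribution

Our main result is that the optimal number of gradient evaluations is, up to universal constants,
$$\boxed{\ \mathcal C(\epsilon)=\kappa\ln\frac{R^2}{\epsilon}+\frac{\sigma^2}{\mu^2\epsilon}+\frac1{\mu^2}\int_{\sqrt\epsilon}^{R}\frac{\omega(r)^2}{r}\,dr .\ }\tag{3}$$
The first two terms are the cost for convex components. The integral term is the entire cost of dropping convexity:

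| Components | $\omega(r)$ | Order of the last term in (3) |
|---|---|---|
| Quadratic, possibly indefinite | $0$ | $0$ |
| $M$-Lipschitz Hessian | $\min\{Mr,2L\}$ | $\kappa^2\ln\frac{L^2+M^2R^2}{L^2+M^2\epsilon}\le \frac{M^2R^2}{\mu^2}$ |
| Only $L$-smooth | $2L$ | $\kappa^2\ln(R^2/\epsilon)$ |

- We attain (3) with two gradient evaluations per sample and no stored gradients. To our knowledge, this is the first bound linear in $\kappa$ for problem (1) with arbitrary indefinite quadratic components.
- We prove a matching lower bound for all randomized algorithms, including those that revisit samples. In particular, variance reduction cannot improve the second bound in (2) under Assumptions 1 and 2 alone.
- We prove that every algorithm with one evaluation per sample pays the second bound in (2), even on quadratics. The second evaluation can therefore save a factor of order $\kappa$.
- We extend the method to the lock-free recursion of Nguyen et al. (2018). For quadratic components and fixed delay and filter parameter, the initial step size grows from order $1/(L\kappa)$ to order $1/L$.

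The update rule itself is known. It is the unnormalized form (Andriushchenko and Flammarion, 2022) of sharpness-aware minimization (Foret et al., 2021), which was proposed to improve generalization. The convergence analyses we know treat its ascent step as an error to be controlled. We use that step to cancel multiplicative noise. Related corrections by the gradient of a squared residual appear in Baird (1995) and Mescheder et al. (2017).

### 1.2 Organization

Section 2 gives the method and the upper bounds, Section 3 the lower bounds, and Section 4 the asynchronous version. The proofs are in the supplementary material.

## 2. Convergence Analysis of SGD with an Ascent Step

> **Algorithm 1: SGD with an ascent step**
>
> **Initialize** $w_0$. **For** $t=0,1,2,\dots$:
> 1. Draw $\xi_t$ and compute $g_t=\nabla f(w_t;\xi_t)$.
> 2. With the same sample, compute $h_t=\nabla f(w_t+\eta_tg_t;\xi_t)$.
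> 3. Set $w_{t+1}=w_t-\eta_th_t$.

The next inequality takes the place of co-coercivity. It holds for each sample separately.

**Lemma 1.** *Let Assumptions 2 and 3 hold, and let $0<\gamma\le1/(16L)$. For any $w$ and $\xi$, put*
$$e=w-w_*,\quad z=\nabla f(w_*;\xi),\quad g=\nabla f(w;\xi),\quad h=\nabla f(w+\gamma g;\xi).$$
*Then*
$$2\langle h,e\rangle\ \ge\ 2\langle g,e\rangle+\gamma\|h\|^2-4\gamma\big(\|z\|^2+\omega(\|e\|)^2\|e\|^2\big).\tag{4}$$

Write $e_t=w_t-w_*$, and let $\mathbb E_t$ denote expectation given the past. We have
$$\|e_{t+1}\|^2=\|e_t\|^2-2\eta_t\langle h_t,e_t\rangle+\eta_t^2\|h_t\|^2 .$$
Lemma 1 with $\gamma=\eta_t$ cancels the last term. Since $\mathbb E_t\langle g_t,e_t\rangle\ge\mu\|e_t\|^2$, every $\eta_t\le1/(16L)$ gives
$$\mathbb E_t\|e_{t+1}\|^2\le\big(1-2\mu\eta_t+4\eta_t^2\,\omega(\|e_t\|)^2\big)\|e_t\|^2+4\eta_t^2\sigma^2.\tag{5}$$
Plain SGD satisfies (5) with $L$ in place of $\omega(\|e_t\|)$. The ascent step thus replaces the size of the Hessian by its variation.

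### 2.1 Convergence for Quadratic Components

**Theorem 1.** *Let Assumptions 1 and 2 hold, and let every component be quadratic. Algorithm 1 with a constant step size $\eta\le1/(16L)$ satisfies*
$$\mathbb E\|w_t-w_*\|^2\le(1-2\mu\eta)^tR^2+\frac{2\eta\sigma^2}{\mu}.$$

For $\sigma=0$ we obtain the contraction factor $1-1/(8\kappa)$, compared with $1-1/\kappa^2$ for SGD.

**Remark 1.** The sign of the first step matters. In the example of Section 1, evaluating the second gradient at $w+\gamma g$ multiplies $\mathbb Ew^2$ by $m^2-2m\mu\eta+L^2\eta^2$, where $m=1-\eta\gamma L^2$. This is at least $m^2(1-\kappa^{-2})$. The extragradient method has $\gamma<0$ and $m>1$, so it gains nothing.

**Remark 2.** Theorem 1 extends to nonsymmetric linear stochastic approximation. Let $g=A_\xi w-b_\xi$, with $\|A_\xi\|\le L$ and $\langle\mathbb E[A_\xi]x,x\rangle\ge\mu\|x\|^2$ for all $x$. Let $w_*$ solve $\mathbb Eg=0$, put $z=A_\xi w_*-b_\xi$, and use $h=g+\gamma A_\xi^\top g$. Then $\langle h-g,e\rangle=\gamma\langle g,g-z\rangle$ and $\|h\|\le(1+\gamma L)\|g\|$. These are the only facts needed to prove (4) with $\omega=0$.

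### 2.2 Convergence for General Components

In general, the admissible step size depends on the distance to $w_*$. We therefore run the method in stages, each of which halves a bound on that distance.

**Theorem 2.** *Let Assumptions 1–3 hold, and let $0<\epsilon\le R^2/64$. Set $K=\lceil\log_2(4R/\sqrt\epsilon)\rceil$ and $r_k=2^{K-k}\sqrt\epsilon$. In stage $k=0,\dots,K-1$, perform $n_k=\lceil2/(\mu\eta^{(k)})\rceil$ iterations of Algorithm 1 with step size*
$$\eta^{(k)}=\min\Big\{\frac1{16L},\ \frac{\mu}{4\omega(r_k)^2},\ \frac{\mu r_k\sqrt\epsilon}{256\sigma^2}\Big\},$$
*where division by zero gives $+\infty$. The final iterate satisfies $\|w-w_*\|^2\le\epsilon$ with probability at least $3/4$. The total number of gradient evaluations is $O(\mathcal C(\epsilon))$.*

**Remark 3.** For quadratic components, the gain over SGD is a full factor of order $\kappa$ when $\sigma^2\lesssim\mu L\epsilon$. For fixed $\sigma>0$ and $\epsilon\to0$, the term $\sigma^2/(\mu^2\epsilon)$ dominates for every algorithm. In that regime the improvement concerns the initial phase only.

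## 3. Lower Bounds

An *algorithm* knows $w_0,\mu,L,\sigma,R,\omega$ and may be randomized. At each step it chooses a point $w$ and an index $i$, using all earlier answers, and receives $\nabla f(w;\xi_i)$. The $\xi_i$ are i.i.d., and indices may be repeated.

Let $T(\epsilon)$ be the least $T$ with the following property. In every dimension, some algorithm with at most $T$ evaluations returns $\hat w$ such that $\mathbb P(\|\hat w-w_*\|^2\le\epsilon)\ge3/4$ on every problem with the given parameters.

### 3.1 Arbitrary Algorithms

**Theorem 3.** *For all $\kappa\ge2$, $\sigma\ge0$, $0<\epsilon\le R^2/64$ and every modulus $\omega$ as in Assumption 3,*
$$T(\epsilon)=\Theta(\mathcal C(\epsilon)),$$
*with universal constants.*

The main task is to obtain the integral in (3). We hide $w_*$ in a sequence of nested balls. Outside a ball of radius about $r$, each gradient carries noise of size about $r\omega(r)$. This noise does not depend on the query point, so evaluating the same sample again cannot remove it. It vanishes near the center of the ball, so $\sigma=0$. Finding the ball takes order $\omega(r)^2/\mu^2$ evaluations.

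Nested hypotheses have been used in other optimization lower bounds, for example by Duchi et al. (2018).

### 3.2 Algorithms with One Evaluation per Sample

Define $T_1(\epsilon)$ in the same way as $T(\epsilon)$, but forbid repeated indices. This class includes SGD with momentum, averaging, mini-batches or adaptive preconditioning.

**Theorem 4.** *Fix $\kappa\ge2$, $T\ge 0$ and $\delta\in(0,1)$, and let $d$ be sufficiently large. For every algorithm that makes $T$ evaluations without repeating an index, there is a problem with quadratic components and $\sigma=0$ on which*
$$\mathbb P\Big(\|\hat w-w_*\|^2\ge(1-\delta)(1-\kappa^{-2})^TR^2\Big)\ge1-\delta .$$
*Consequently, for every $\omega$, every $\sigma$ and $0<\epsilon\le R^2/64$,*
$$T_1(\epsilon)=\Theta\Big(\kappa^2\ln\frac{R^2}\epsilon+\frac{\sigma^2}{\mu^2\epsilon}\Big).$$

## 4. Hogwild! with an Ascent Step

Hogwild! (Recht et al., 2011) lets several cores update a shared vector without locks. The ascent step is local to a core and needs no additional access to shared memory.

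### 4.1 Recursion

We adopt the model of Nguyen et al. (2018).

> **Algorithm 2: Hogwild! with an ascent step**
>
> **For** $t=0,1,2,\dots$ **in parallel**:
> 1. Read shared memory entry by entry, obtaining $\hat w_t$.
> 2. Draw $\xi_t$. Compute $g_t=\nabla f(\hat w_t;\xi_t)$ and $h_t=\nabla f(\hat w_t+\gamma_tg_t;\xi_t)$.
> 3. Draw a filter $\Phi_t$. Add $-\eta_t\Phi_th_t$ to shared memory, one atomic entry at a time.

To define the filter, split the support of $\nabla f(\cdot;\xi_t)$ into at most $D$ blocks. The filter keeps one uniformly chosen block and multiplies it by the number of blocks. Averaging over this choice gives
$$\mathbb E_\Phi[\Phi_th_t]=h_t,\qquad \mathbb E_\Phi\|\Phi_th_t\|^2\le D\|h_t\|^2 .$$
For $D=1$ the whole vector is written. The sum of all issued updates follows the recursion $w_{t+1}=w_t-\eta_t\Phi_th_t$.

### 4.2 Analysis

**Assumption 4 (delay $\tau$).** There are diagonal $0/1$ matrices $\Sigma_{t,j}$, marking the entries missed by a read, such that
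$$\hat w_t=w_t+\sum_{j=\max\{0,t-\tau\}}^{t-1}\eta_j\Sigma_{t,j}\Phi_jh_j .$$
These matrices may depend arbitrarily on the past. The sample and filter randomness of iteration $t$ are independent of the past, including $\hat w_t$.

**Theorem 5.** *Let Assumptions 1–4 hold, and put $\bar\omega=\sup_r\omega(r)$. Run Algorithm 2 with*
$$\eta_t=\frac8{\mu(t+E)},\qquad\gamma_t=2D\eta_t(1+4L\tau^2\eta_t),$$
*where $E>0$ is large enough that $\gamma_0\le\min\{1/(16L),\ \mu/(8\bar\omega^2)\}$. Then, for all $t\ge0$,*
$$\mathbb E\|w_t-w_*\|^2\le\frac{E^2R^2+\frac{512D\sigma^2}{\mu^2}\Big(t+32\kappa\tau^2\ln\big(1+\frac t{E-1}\big)\Big)}{(t+E-2)^2}.$$
*For quadratic components, $E=512\kappa\max\{D,\tau\sqrt D\}$ is admissible.*

**Remark 4.** Theorem 6 of Nguyen et al. (2018) requires $E\ge16\kappa^2D$ for non-convex components. For quadratics, Theorem 5 improves this order whenever $\tau\ll\kappa\sqrt D$. As in their result, the leading $1/t$ term is independent of the delay. We do not claim that the dependence on $\tau$ is optimal.

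## 5. Conclusion

We determined the gradient complexity of minimizing a strongly convex expectation of smooth, possibly non-convex components. Non-convexity costs only as much as the component Hessians vary, in the sense of the integral in (3). One ascent step per sample attains this complexity, and additional evaluations of a sample cannot improve its order. With one evaluation per sample, the extra factor $\kappa$ found by Nguyen et al. (2018) is unavoidable.

## References

- Allen-Zhu, Z. Katyusha X: Practical momentum method for stochastic sum-of-nonconvex optimization. *ICML*, 2018.
- Andriushchenko, M. and Flammarion, N. Towards understanding sharpness-aware minimization. *ICML*, 2022.
- Baird, L. Residual algorithms: Reinforcement learning with function approximation. *ICML*, 1995.
- Ball, K. An elementary introduction to modern convex geometry. In *Flavors of Geometry*, 1997.
- Duchi, J., Ruan, F., and Yun, C. Minimax bounds on stochastic batched convex optimization. *COLT*, 2018.
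- Foret, P., Kleiner, A., Mobahi, H., and Neyshabur, B. Sharpness-aware minimization for efficiently improving generalization. *ICLR*, 2021.
- Jiang, L. and Pananjady, A. Instance-optimal stochastic convex optimization: Can we improve upon sample-average and robust stochastic approximation? arXiv:2603.25657, 2026.
- Li, C. J., Mou, W., Wainwright, M. J., and Jordan, M. I. ROOT-SGD: Sharp nonasymptotics and asymptotic efficiency in a single algorithm. *COLT*, 2022.
- Mescheder, L., Nowozin, S., and Geiger, A. The numerics of GANs. *NIPS*, 2017.
- Moulines, E. and Bach, F. Non-asymptotic analysis of stochastic approximation algorithms for machine learning. *NIPS*, 2011.
- Needell, D., Srebro, N., and Ward, R. Stochastic gradient descent, weighted sampling, and the randomized Kaczmarz algorithm. *NIPS*, 2014.
- Nesterov, Y. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.
- Nguyen, L. M., Nguyen, P. H., van Dijk, M., Richtárik, P., Scheinberg, K., and Takáč, M. SGD and Hogwild! convergence without the bounded gradients assumption. *ICML*, 2018.
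- Nguyen, P. H., Nguyen, L. M., and van Dijk, M. Tight dimension independent lower bound on the expected convergence rate for diminishing step sizes in SGD. *NeurIPS*, 2019.
- Peng, Y., Tang, Z., and Jia, W. Dense weak hiding: Closing complexity gaps in nonconvex and PL finite-sum optimization under individual smoothness. arXiv:2609.00045, 2026.
- Recht, B., Ré, C., Wright, S., and Niu, F. Hogwild!: A lock-free approach to parallelizing stochastic gradient descent. *NIPS*, 2011.
- Woodworth, B. and Srebro, N. An even more optimal stochastic optimization algorithm: Minibatching and interpolation learning. arXiv:2106.02720, 2021.

---

# Supplementary Material

## A. Review of Useful Facts

**(F1)** Under Assumptions 1 and 2 (Nesterov, 2004),
$$\langle\nabla F(w),w-w_*\rangle\ge\max\{\mu\|w-w_*\|^2,\ \|\nabla F(w)\|^2/L\}.$$

**(F2)** Since $\omega$ is concave and nonnegative, $\omega(r)/r$ is nonincreasing. Thus $\omega(\lambda r)\le\lambda\omega(r)$ for $\lambda\ge1$. Either $\omega\equiv0$, or $\omega(r)>0$ for all $r>0$.

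**(F3)** If $v$ is uniform on the unit sphere of $\mathbb R^d$ and $x$ is a fixed unit vector, then $\mathbb P(\langle v,x\rangle\ge s)\le e^{-ds^2/2}$ for $0\le s<1$ (Ball, 1997). If $\zeta\sim\mathcal N(0,I/d)$, then $\mathbb P(\|\zeta\|>2)\le e^{-d/2}$.

**(F4)** For $P=\mathcal N(m+b,s^2I)$ and $P^0=\mathcal N(m,s^2I)$,
$$\mathbb E_{P^0}\big[(dP/dP^0)^2\big]=e^{\|b\|^2/s^2},\qquad \mathrm{KL}(P\,\|\,P^0)=\frac{\|b\|^2}{2s^2}.$$

## B. Proof of Lemma 1

Fix $\xi$ and omit it from the notation. Convolution with a smooth probability kernel preserves Assumptions 2 and 3, and the gradients converge uniformly as the kernel shrinks. The proof will not use the optimality of $w_*$, so we may assume that $f$ is $C^2$.

Smoothness gives $\|h\|\le\frac{17}{16}\|g\|$, hence $\|h\|^2\le\frac54\|g\|^2$. If $e=0$, then $g=z$ and (4) follows. Otherwise write $\omega_e=\omega(\|e\|)$ and define the symmetric matrices
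$$H_1=\int_0^1\nabla^2f(w+s\gamma g)\,ds,\qquad H_2=\int_0^1\nabla^2f(w-se)\,ds .$$
Then $h-g=\gamma H_1g$ and $g-z=H_2e$. By Assumption 3 and (F2),
$$\|(H_1-H_2)e\|\le\omega(\|e\|+\gamma\|g\|)\,\|e\|\le\omega_e\,(\|e\|+\gamma\|g\|).$$
Using the symmetry of $H_1$ and the bound $\gamma\omega_e\le1/8$, we get
$$\begin{aligned}
\gamma^{-1}\langle h-g,e\rangle&=\langle g,g-z\rangle+\langle g,(H_1-H_2)e\rangle\\
&\ge\tfrac78\|g\|^2-\|g\|\big(\|z\|+\omega_e\|e\|\big)\\
&\ge\tfrac58\|g\|^2-\big(\|z\|+\omega_e\|e\|\big)^2\\
&\ge\tfrac12\|h\|^2-2\|z\|^2-2\omega_e^2\|e\|^2 .
\end{aligned}$$
Multiplying by $2\gamma$ proves (4). ∎

## C. Analysis for Algorithm 1

### C.1 Proof of Theorem 1

Take $\omega=0$ in (5), take expectations, and sum the geometric series. ∎

### C.2 Proof of Theorem 2

Define a deterministic sequence by $Y_0=r_0^2$ and $Y_{t+1}=4^{-1/n_k}Y_t$ during stage $k$. Over that stage it falls from $r_k^2$ to $r_k^2/4$, and its final value is $\epsilon$. Moreover,
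$$Y_{t+1}/Y_t\ge1-2/n_k\ge1-\mu\eta^{(k)} .$$

Let $X_t=\|e_t\|^2/Y_t$. Since $4R\le r_0<8R$, we have $X_0\le1/16$.

If $X_t\le1$ during stage $k$, then $\|e_t\|\le r_k$, and so $4\eta^{(k)}\omega(\|e_t\|)^2\le\mu$. On this event, (5) gives
$$\mathbb E_tX_{t+1}\le X_t+\frac{16(\eta^{(k)})^2\sigma^2}{r_k^2}.$$
We have $n_k\eta^{(k)}\le3/\mu$ and $\sum_{k<K}\sqrt\epsilon/r_k\le1$. The additive terms over the whole run therefore sum to at most
$$\sum_{k<K}\frac{48\eta^{(k)}\sigma^2}{\mu r_k^2}\le\frac3{16}\sum_{k<K}\frac{\sqrt\epsilon}{r_k}\le\frac3{16}.$$

Let $\nu$ be the first time at which $X_t>1$, or the final time if there is none. Summing the conditional inequalities up to $\nu$ gives $\mathbb EX_\nu\le1/4$. By Markov's inequality, $X_t\le1$ throughout the run with probability at least $3/4$. This proves the error bound.

The number of iterations is at most
$$\sum_{k<K}\frac3{\mu\eta^{(k)}}\le48\kappa K+\frac{768\sigma^2}{\mu^2\epsilon}+\frac{12}{\mu^2}\sum_{k<K}\omega(r_k)^2 .$$
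By (F2),
$$\omega(r_k)^2\le\frac4{\ln2}\int_{r_k/2}^{r_k}\omega(r)^2\frac{dr}r .$$
These intervals have disjoint interiors and lie in $[\sqrt\epsilon,8R]$. Again by (F2), the integral over $[R,8R]$ is at most a universal multiple of the integral over $[R/2,R]$. Each iteration uses two gradients, so the total cost is $O(\mathcal C(\epsilon))$. ∎

## D. Proofs of the Lower Bounds

We take $w_0=0$. We may assume that an algorithm with $T$ evaluations uses only $\xi_1,\dots,\xi_T$.

We draw the problem at random and bound the average success probability. The bounds are uniform over deterministic algorithms, so conditioning on the random seed extends them to randomized ones.

### D.1 Proof of Theorem 3

Theorem 2 gives the upper bound. Suppose that $T$ evaluations suffice in every dimension. We bound $T$ below by each term of (3). The first two arguments are standard.

**The first term.** Draw $w_*$ uniformly from $\{\pm R/\sqrt d\}^d$, and let
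$$f(w;\xi)=\frac L2\sum_{j=1}^d\xi^{(j)}\big(w^{(j)}-w_*^{(j)}\big)^2,$$
where the $\xi^{(j)}$ are independent Bernoulli variables with mean $1/\kappa$. The assumptions hold with $\sigma=0$ and $\omega=0$.

Each coordinate is absent from all $T$ samples with probability $q=(1-1/\kappa)^T$. Given the samples and all answers, the signs of the absent coordinates are independent and uniform. Each therefore contributes at least $R^2/d$ to the squared error with probability at least $1/2$, independently of the others.

Letting $d\to\infty$, the law of large numbers forces $qR^2/2\le\epsilon$. Hence
$$T\ge\frac\kappa2\ln\frac{R^2}{2\epsilon}.\tag{6}$$

**The second term.** Suppose $\sigma>0$. Take $d=1$, $w_*=\pm2\sqrt\epsilon$, and $f(w;\xi)=\frac\mu2(w-\xi)^2$ with $\xi\sim\mathcal N(w_*,\sigma^2/\mu^2)$.

A successful output identifies the sign of $w_*$. The two laws of $(\xi_1,\dots,\xi_T)$ must therefore have total variation distance at least $1/2$. Their KL divergence is $8T\mu^2\epsilon/\sigma^2$, so Pinsker's inequality gives $T\ge\sigma^2/(16\mu^2\epsilon)$.

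**The third term.** We may assume $\omega\not\equiv0$.

*Step 1: nested balls.* Let $J\ge1$ be the largest integer with $8^{-J}R\ge\sqrt\epsilon$. In this proof, set $r_k=8^{-k}R/2$ for $0\le k<J$. Draw independent uniform unit vectors $v_0,\dots,v_{J-1}$ and define
$$c_0=0,\qquad c_{k+1}=c_k+r_kv_k,\qquad w_*=c_J .$$
Then $\|w_*\|\le R$ and $\|w_*-c_{k+1}\|\le r_k/7$.

Let $B_k$ be the closed ball with center $c_{k+1}$ and radius $r_k/2$. Every point of $B_{k+1}$ is within $3r_k/16<r_k/4$ of $c_{k+1}$. Thus the balls are nested, and the shells
$$\{w:\ r_k/4\le\|w-c_{k+1}\|\le r_k/2\}$$
are pairwise disjoint.

*Step 2: the components.* Fix a smooth function $\chi$ that equals $0$ on $(-\infty,1/16]$ and $1$ on $[1/4,\infty)$. Put
$$\psi(x;\zeta)=\chi(\|x\|^2)\langle\zeta,x\rangle .$$
Its second and third derivatives in $x$ vanish outside $\{1/4\le\|x\|\le1/2\}$. For $\|\zeta\|\le2$, their operator norms are bounded by a universal constant $C_0$, independent of $d$.

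Set $a_k=\omega(r_k)/(4C_0)$ and
$$f(w;\xi)=\frac\mu2\|w-w_*\|^2-\sum_{k<J}a_kr_k^2\,\psi\Big(\frac{w-c_{k+1}}{r_k};\zeta_k\Big).$$
Here $\xi=(\zeta_0,\dots,\zeta_{J-1})$ consists of independent $\mathcal N(0,I/d)$ vectors, each replaced by $0$ if its norm exceeds $2$.

We check that this problem belongs to the class.

- Since $\psi$ is linear in $\zeta$ and $\mathbb E\zeta_k=0$, we have $F(w)=\frac\mu2\|w-w_*\|^2$.
- Every summand vanishes near $w_*$, so $\nabla f(w_*;\xi)=0$.
- At any point, at most one summand has a nonzero Hessian. Hence $\|\nabla^2f\|\le\mu+L/2\le L$.
- Between two points at distance $s$, the Hessian of summand $k$ changes by at most
$$\min\{2C_0a_k,\ C_0a_ks/r_k\}\le\tfrac12\omega(r_k)\min\{1,s/r_k\}\le\tfrac12\omega(s).$$
At most two summands contribute, so Assumption 3 holds.

*Step 3: a simulated run.* Let $m_k=\lfloor a_k^2/(4\mu^2)\rfloor$, and suppose for contradiction that $T\le\sum_km_k$. Divide the queries into consecutive phases $0,\dots,J-1$ of fixed lengths, with at most $m_k$ queries in phase $k$. Count the output as one additional point of phase $J-1$.

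Using the untruncated Gaussian vectors $\zeta_{i,j}$ of sample $i$, define
$$Z_{i,k}=w_*+\frac1\mu\sum_{j\ge k}a_jr_j\zeta_{i,j}.$$
If no truncation occurs and $w\notin B_k$, then
$$\nabla f(w;\xi_i)=\mu(w-Z_{i,k})-\sum_{j<k}a_jr_j\nabla\psi\Big(\frac{w-c_{j+1}}{r_j};\zeta_{i,j}\Big).\tag{7}$$
For $j<k$ we have $\zeta_{i,j}=\mu(Z_{i,j}-Z_{i,j+1})/(a_jr_j)$. The right side of (7) is therefore a function of $w$, of $v_0,\dots,v_{k-1}$, and of $Z_{i,0},\dots,Z_{i,k}$.

In the simulated run, a query $(w,i)$ in phase $k$ discloses, in order, those of $Z_{i,0},\dots,Z_{i,k}$ that have not yet been disclosed. It is answered by the right side of (7), whether or not $w\in B_k$.

Let $\mathcal H_k$ be the event that some point of phase $k$ in the simulated run lies in $B_k$. If no truncation occurs and no $\mathcal H_k$ occurs, the real and simulated runs coincide by induction. In that case
$$\|\hat w-w_*\|>r_{J-1}/2\ge2\sqrt\epsilon .$$

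*Step 4: the probability of finding a ball.* Fix $k$ and all the vectors $v_j$. Let $P$ be the law of the disclosures through phase $k$. Let $P^0$ be their law when $w_*$ is replaced by $w_*-r_kv_k$ in the definition of the $Z_{i,j}$, with the same rule for computing answers.

The law $P^0$ does not depend on $v_k$, and neither does that rule. A point $w$ can lie in $B_k$ only if $w\ne c_k$ and the angle between $w-c_k$ and $v_k$ is at most $\pi/6$. By (F3),
$$\mathbb E_{v_k}P^0(\mathcal H_k)\le(T+1)e^{-3d/8}.\tag{8}$$

To compare $P$ with $P^0$, put
$$s_j^2=\mu^{-2}\sum_{l\ge j}a_l^2r_l^2,\qquad s_{-1}=\infty,\qquad\theta_j=s_j^2/s_{j-1}^2 .$$
Given $Z_{i,0},\dots,Z_{i,j-1}$, the vector $Z_{i,j}$ is Gaussian under $P$, with
$$\text{mean }\ (1-\theta_j)w_*+\theta_jZ_{i,j-1}\qquad\text{and covariance }\ s_j^2(1-\theta_j)I/d .$$
For $j=0$ the second term of the mean is absent. This is also its law given all earlier disclosures, because samples are independent and the next vector to be disclosed is chosen from the past.

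Passing to $P^0$ shifts the mean by $-(1-\theta_j)r_kv_k$. By (F4), the likelihood ratio of this disclosure has conditional second moment
$$\exp\big(dr_k^2(s_j^{-2}-s_{j-1}^{-2})\big)$$
under $P^0$. These exponents are nonnegative and telescope. A query in phase $j$ therefore contributes a factor of at most
$$\exp(dr_k^2/s_j^2)\le\exp\Big(\frac{d\mu^2r_k^2}{a_j^2r_j^2}\Big).$$
Iterating conditional expectations over the queries gives
$$\mathbb E_{P^0}\big[(dP/dP^0)^2\big]\le\exp\Big(\frac d4\sum_{j\le k}64^{j-k}\Big)\le e^{16d/63}.\tag{9}$$
By Cauchy–Schwarz, (8) and (9) imply $\mathbb P(\mathcal H_k)\le\sqrt{T+1}\,e^{-d/17}$.

*Step 5: conclusion.* The success probability is at most
$$TJe^{-d/2}+J\sqrt{T+1}\,e^{-d/17}.$$
This is below $3/4$ for large $d$, a contradiction. Hence $T>\sum_km_k$. Since $J\le T$ by (6),
$$2T\ge\sum_{k<J}(m_k+1)\ge\frac1{64C_0^2\mu^2}\sum_{k<J}\omega(r_k)^2 .$$

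The intervals $[8^{-k-1}R,\,8^{-k}R]$, $0\le k\le J$, cover $[\sqrt\epsilon,R]$. On interval $k<J$ we have $\omega\le2\omega(r_k)$, and on interval $J$ we have $\omega\le\omega(r_{J-1})$. Therefore
$$\int_{\sqrt\epsilon}^R\omega(r)^2\frac{dr}r\le5\ln 8\sum_{k<J}\omega(r_k)^2 .$$
Thus $T$ is at least a universal multiple of each term in (3), and hence of their sum. ∎

### D.2 Proof of Theorem 4

Draw $w_*$ uniformly from the sphere of radius $R$. Let
$$f(w;A)=\tfrac12\langle w-w_*,A(w-w_*)\rangle,\qquad A=L\,Q\,\mathrm{diag}(b_1,\dots,b_d)\,Q^\top .$$
Here $Q$ is a Haar orthogonal matrix, and the $b_j$ are independent signs with mean $1/\kappa$, independent of $Q$. Then $\|A\|=L$, $\mathbb EA=\mu I$ and $\sigma=0$.

Let $x_1,\dots,x_T$ be the queries, $g_1,\dots,g_T$ the answers, and $x_{T+1}=\hat w$. Define
$$V_t=\mathrm{span}(x_1,g_1,\dots,x_t,g_t),\qquad V_t'=V_t+\mathrm{span}(x_{t+1}).$$
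Let $p_t$ and $p_t'$ be the projections of $w_*$ onto $V_t^\perp$ and $(V_t')^\perp$. Below, $o_P(1)$ denotes a quantity that tends to zero in probability as $d\to\infty$, with $T$ and $\kappa$ fixed, uniformly over algorithms.

*Step 1: invariance.* We claim that, given $g_1,\dots,g_t$, the law of $w_*$ is invariant under all orthogonal maps that fix $V_t$ pointwise. This holds for $t=0$.

Assume it for $t$ and condition on $g_1,\dots,g_t$. Let $U$ be an independent Haar element of the group that fixes $V_t'$ pointwise. The next matrix $A$ is fresh and has the same law as $UAU^\top$. It follows that $(Uw_*,Ug_{t+1})$ has the same law as $(w_*,g_{t+1})$.

Given $w_*$, $g_{t+1}$ and $Ug_{t+1}$, the law of $U$ is invariant under left multiplication by the subgroup that also fixes $Ug_{t+1}$. So, given $Ug_{t+1}$, the law of $Uw_*$ is invariant under that subgroup. This is the claim for $t+1$.

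In particular, given the answers so far, the direction of $p_t$ is uniform in a space of dimension at least $d-2T$. Since $x_{t+1}$ is determined by those answers,
$$\|p_t'\|^2=(1-o_P(1))\|p_t\|^2.\tag{10}$$

*Step 2: the effect of one answer.* Condition also on $w_*$. Put $e=x_{t+1}-w_*$ and $\bar e=e/\|e\|$. We may assume $p_t'\ne0$, since (11) below is otherwise trivial.

The vector $A\bar e$ has norm $L$. Also $\langle\bar e,A\bar e\rangle=L\sum_jb_jy_j^2$, where $y$ is a uniform unit vector. This quantity has mean $\mu$ and variance at most $3L^2/(d+2)$. By rotation invariance,
$$g_{t+1}/\|e\|=\mu\bar e+\sqrt{L^2-\mu^2}\;u+o_P(1),$$
where $u$ is uniform on the unit sphere of $e^\perp$.

The projection of $u$ onto $V_t'+\mathrm{span}(w_*)$ is $o_P(1)$. Hence the projection of $g_{t+1}/\|e\|$ onto $(V_t')^\perp$ equals
$$-\mu p_t'/\|e\|+\sqrt{L^2-\mu^2}\;u+o_P(1).$$
With $q=\|p_t'\|/\|e\|\le1$, the squared cosine of its angle with $p_t'$ is
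$$\frac{\mu^2q^2}{\mu^2q^2+L^2-\mu^2}+o_P(1)\le\kappa^{-2}+o_P(1).$$
The vector $p_{t+1}$ is obtained from $p_t'$ by removing this one direction. Therefore
$$\|p_{t+1}\|^2\ge(1-\kappa^{-2}-o_P(1))\|p_t'\|^2.\tag{11}$$

*Step 3: conclusion.* We have $\|p_0\|=R$ and $\|\hat w-w_*\|\ge\|p_T'\|$. Iterating (10) and (11) proves the first statement.

That statement gives $T_1(\epsilon)\ge\frac{\kappa^2}2\ln(R^2/\epsilon)$. The lower bound $\sigma^2/(16\mu^2\epsilon)$ from Section D.1 also applies.

For the upper bound, plain SGD has $\mathbb E_t\|g_t\|^2\le2L^2\|e_t\|^2+2\sigma^2$. It therefore satisfies (5) with $\omega\equiv L$, and the proof of Theorem 2 applies to it unchanged. ∎

## E. Analysis for Algorithm 2

### E.1 Recurrence and Notation

Write
$$\hat e_t=\hat w_t-w_*,\qquad\delta_t=w_t-\hat w_t,\qquad G_t=\nabla F(\hat w_t).$$
The sequence $\gamma_t$ decreases, so the condition on $\gamma_0$ holds for every $\gamma_t$. That condition also gives $E\ge256\kappa D$ and $E\ge88\kappa\tau$. In particular, $E\ge\tau+3$.

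Dropping the index $t$ on the right, the filter properties give
$$\mathbb E_t\|e_{t+1}\|^2\le\|e\|^2-2\eta\,\mathbb E_t\langle h,\hat e\rangle-2\eta\langle G,\delta\rangle-2\eta\,\mathbb E_t\langle h-g,\delta\rangle+\eta^2D\,\mathbb E_t\|h\|^2 .$$
We bound the three inner products in turn. By Lemma 1 and $\gamma\le\mu/(8\bar\omega^2)$,
$$-2\eta\,\mathbb E_t\langle h,\hat e\rangle\le-2\eta\langle G,\hat e\rangle-\eta\gamma\,\mathbb E_t\|h\|^2+4\eta\gamma\sigma^2+\tfrac12\eta\mu\|\hat e\|^2 .$$
By Young's inequality and (F1),
$$-2\eta\langle G,\delta\rangle\le\eta\langle G,\hat e\rangle+\eta L\|\delta\|^2 .$$
Finally, $\gamma L\le1/16$ gives $\|h-g\|\le\gamma L\|g\|\le2\gamma L\|h\|$, and so
$$-2\eta\langle h-g,\delta\rangle\le\tfrac12\eta\gamma\|h\|^2+8\eta\gamma L^2\|\delta\|^2\le\tfrac12\eta\gamma\|h\|^2+\tfrac12\eta L\|\delta\|^2 .$$

Add these bounds and use
$$\langle G,\hat e\rangle\ge\mu\|\hat e\|^2,\qquad\|\hat e\|^2\ge\tfrac12\|e\|^2-\|\delta\|^2,\qquad\gamma/2-\eta D=4DL\tau^2\eta^2 .$$
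With $Y_t=\mathbb E\|e_t\|^2$ and $Q_t=\mathbb E\|h_t\|^2$, we obtain
$$Y_{t+1}\le\Big(1-\frac{\mu\eta_t}4\Big)Y_t+2L\eta_t\,\mathbb E\|\delta_t\|^2-4DL\tau^2\eta_t^3Q_t+4\eta_t\gamma_t\sigma^2.\tag{12}$$
Each matrix $\Sigma_{t,j}$ has norm at most one. Assumption 4 therefore gives
$$\mathbb E\|\delta_t\|^2\le\tau D\sum_{j=\max\{0,t-\tau\}}^{t-1}\eta_j^2Q_j.\tag{13}$$

### E.2 Proof of Theorem 5

Let $\beta_t=(t+E)(t+E-1)$. Then
$$\beta_t(1-\mu\eta_t/4)=\beta_{t-1},\qquad \beta_t\eta_t=8(t+E-1)/\mu .$$
In particular, $\beta_i\eta_i\le2\beta_j\eta_j$ whenever $j<i\le j+\tau$.

Multiply (12) at time $i$ by $\beta_i$ and sum over $i<t$. By (13), the delay terms contribute at most $4DL\tau^2\beta_j\eta_j^3Q_j$ for each $j$. The negative terms in (12) cancel these contributions, leaving
$$\beta_{t-1}Y_t\le\beta_{-1}Y_0+4\sigma^2\sum_{j<t}\beta_j\eta_j\gamma_j .$$
The remaining sum is bounded using
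$$\beta_j\eta_j\gamma_j\le\frac{128D}{\mu^2}\Big(1+\frac{32\kappa\tau^2}{j+E}\Big),\qquad\sum_{j<t}\frac1{j+E}\le\ln\Big(1+\frac t{E-1}\Big).$$
Since $\beta_{-1}\le E^2$ and $\beta_{t-1}\ge(t+E-2)^2$, the stated bound follows.

For quadratic components, $\bar\omega=0$. With $E=512\kappa\max\{D,\tau\sqrt D\}$,
$$\gamma_0L=\frac{16\kappa D}E+\frac{512\kappa^2D\tau^2}{E^2}\le\frac1{32}+\frac1{512}<\frac1{16},$$
so this choice of $E$ is admissible. ∎
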